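# A NECESSARY AND SUFFICIENT CONDITION FOR CONSISTENCY OF THE NEAREST NEIGHBOR DENSITY ESTIMATE UNIFORMLY OVER A FAMILY OF NORMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $x_1,\dots,x_n$ are drawn independently from a density $f$ on $\mathbb R^p$. Loftsgaarden and Quesenberry (1965) estimated $f(z)$ by dividing $k/n$ (up to an immaterial factor) by the volume of the smallest Euclidean ball about $z$ holding $k$ observations. They proved consistency when $k\to\infty$, $k/n\to0$, and $f$ is positive and continuous at $z$, and they remarked that another metric would serve. Their proof uses the beta distribution of the probability content of the ball, so the metric must be fixed before the sample is seen. Here we determine when the estimate remains consistent if the norm and the point may be picked from a given family, in any way, after looking at the sample.

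For a fixed metric much is known. Moore and Yackel (1977) obtained weak and strong consistency theorems, and the role of $k/\log\log n\to\infty$ in the latter goes back to Kiefer (1972). Devroye and Wagner (1977) proved strong uniform consistency for uniformly continuous $f$ when $k/\log n\to\infty$ and $k/n\to0$. Biau and Devroye (2015) treat Lebesgue points of arbitrary densities. Rates and limit laws appear in Mack (1983), Deheuvels and Mason (1992), and Zhao and Lai (2022).

The best norm, however, depends on the unknown density (Fukunaga and Hostetler (1973), Rodríguez (2000)), which is the reason for choosing it from the data. Hatko (2015) studies families of norms in classification. The work closest to ours is the theory of ratios of empirical to true measure of Alexander (1987) and Giné and Koltchinskii (2006). It yields sufficient conditions for Vapnik–Chervonenkis classes, such as ellipsoids, and is sharp under additional richness assumptions on the class. We know of no earlier criterion that applies to every family of norms. For $p\ge2$ the balls of all norms do not form a Vapnik–Chervonenkis class.

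Our criterion involves one number. Give each allowed neighborhood the volume $k/n$, and let $e^H$ be the largest number of them which overlap pairwise in at most half of that volume. For arbitrary families of convex neighborhoods, with the points ranging over a compact set $D$, we prove the following.

- The estimate is consistent uniformly over the family, for all $f$ positive and continuous at the points of $D$, if and only if $k\to\infty$, the neighborhoods shrink, and $H/k\to0$ (Theorem 3.1).
- If instead $H/k\to\beta\in(0,\infty)$, the extreme values of the ratio of the estimate to $f$ tend in probability to the reciprocals of the two roots of $t-1-\log t=\beta$ (Theorem 3.2).
- For increasing families of shrinking neighborhoods and regularly growing $k$, almost sure uniform consistency holds if and only if $k/(H+\log\log n)\to\infty$ (Theorem 3.3).

Section 4 evaluates $H$ in special cases. For example, when $p\ge2$, unrestricted choice among norms with shrinking neighborhoods requires $k/\log n\to\infty$ even for weak consistency at a single point. Section 5 drops all assumptions on $f$. Given $k\to\infty$ and shrinking neighborhoods, uniform consistency over a family of norms at a random point holds for every density if and only if $H$, computed at one point, stays bounded.

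The dimension is fixed throughout. The negative results concern the worst rule for choosing from the family, and a particular rule may do better.

**2. Preliminaries and notation.** We write $|A|$ for volume, $P(A)=\int_Af$, and $N(A)$ for the number of observations in $A$. The Euclidean unit ball is $\mathbb B$. Probability for the sample is denoted by $\Pr$, and means outer probability where necessary. Positive constants $c,C$ may change from line to line. Unless indicated, they depend only on $p$ and on the bound $a$ introduced in Section 3.

A *system* $\theta$ consists of a point $z_\theta$ and convex bodies $S_\theta(u)$, $u>0$, which contain $z_\theta$, increase with $u$, and satisfy $|S_\theta(u)|=u$. The balls of a norm about a point are an example. Nested convex bodies of equal volume coincide, so $S_\theta(u)=\bigcap_{u'>u}S_\theta(u')$.

Bodies of a common volume $v$ are called *separated* if any two intersect in volume at most $v/2$. For a family $\Theta$ of systems put

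$$H(\Theta,v)=\log\,\sup\{M:\ S_{\theta_1}(v),\dots,S_{\theta_M}(v)\text{ are separated},\ \theta_i\in\Theta\}.\tag{2.1}$$

We use two classical facts. By John (1948), a convex body lies in the $p$-fold dilate, about its center, of its unique inscribed ellipsoid of greatest volume. For the second fact, a *bracket* is the class of sets lying between two measurable *ends* $B^-\subset B^+$, and its *gap* is $B^+\setminus B^-$. By Bronshtein (1976) (see Dudley (1999), Section 8.4), for $0<\delta\le1$ the convex bodies in an ellipsoid $E$ are covered by

$$\text{at most }\exp(C\delta^{-\alpha})\text{ brackets, with ends in }E\text{ and gaps of volume at most }\delta|E|,\tag{2.2}$$

where $\alpha=\max(1,p-1)/2$.

For affine images of a single body, (2.2) holds with $\alpha=1/2$ in every dimension. To see this, take $E=\mathbb B$ and place the body between $\mathbb B$ and $p\mathbb B$. The relevant affine maps form a bounded subset of $\mathbb R^{p(p+1)}$, so the images have a Hausdorff $\delta$-net of size $C\delta^{-p(p+1)}$. The inner and outer parallel sets of its members give brackets with gaps of volume at most $C\delta$.

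**LEMMA 2.1.** *For convex bodies $A$ and $B$,*

$$|A\cap B|\operatorname{diam}B\le p\,|B|\operatorname{diam}A.$$

*Proof.* Take a diameter of $B$ and a section of $B$ perpendicular to it, of $(p-1)$-dimensional measure $\sigma$. The cones joining the section to the ends of the diameter lie in $B$, so $\sigma\le p|B|/\operatorname{diam}B$. Integrate over a slab of width $\operatorname{diam}A$ containing $A$. ∎

In particular,

$$\operatorname{diam}S_\theta(u')\le p\,(u'/u)\operatorname{diam}S_\theta(u),\qquad u'\ge u.\tag{2.3}$$

**LEMMA 2.2.** *Consider the convex bodies of volume $1$ in a ball of radius $R\ge1$. There is a collection of at most $CR^C$ ellipsoids of volume at most $C$ such that each body lies in one of them. A separated set of such bodies has at most $CR^C$ members.*

*Proof.* Center the ball at the origin. John's theorem gives $y+\Gamma\mathbb B\subset A\subset y+p\Gamma\mathbb B$, where $|y|\le R$, $\|\Gamma\|\le R$ and $p^{-p}\le|\Gamma\mathbb B|\le1$. The least singular value of $\Gamma$ is therefore at least $\rho=cR^{1-p}$.

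Divide these pairs $(y,\Gamma)$ into at most $CR^C$ classes, within which both components vary by at most $\rho$. If $(y',\Gamma')$ represents the class of $A$, then

$$A\subset y'+p\Gamma'\mathbb B+(p+1)\rho\mathbb B\subset y'+(2p+1)\Gamma'\mathbb B.$$

This proves the first assertion. The second follows from (2.2), since a bracket with gap of volume at most $1/4$ cannot contain two separated bodies of volume $1$. ∎

The next lemma shows that $H$, although defined at one volume, controls the family at all volumes.

**LEMMA 2.3.** *Let $H=H(\Theta,v)<\infty$, $t>0$, $\tau=\max(t,1/t)$ and $0<\eta\le1$.*

(a) *There is a collection of at most $C\tau^Ce^H$ ellipsoids of volume at most $Ctv$ such that each $S_\theta(tv)$ lies in one of them.*

(b) *There are at least $c(\eta/\tau)^Ce^H$ members of $\Theta$ whose bodies $S_\theta(tv)$ intersect pairwise in volume at most $\eta tv$.*

*Proof.* Let $\theta_1,\dots,\theta_M$ attain (2.1), and write $S_j,z_j$ for $S_{\theta_j},z_{\theta_j}$. Every $S_\theta(v)$ meets some $S_j(v)$ in volume greater than $v/2$. Fix $j$. By an affine change of coordinates we may assume that $v=1$ and $\operatorname{diam}S_j(1)\le C$.

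If $|S_\theta(1)\cap S_j(1)|>1/2$, Lemma 2.1 gives $\operatorname{diam}S_\theta(1)\le C$. By (2.3), $S_\theta(t)$ lies within distance $C\tau$ of $z_j$. Rescale by $t^{-1/p}$, apply Lemma 2.2, and sum over $j$ to obtain (a).

If $|S_i(t)\cap S_j(t)|>\eta t$, Lemma 2.1 and (2.3) give $\operatorname{diam}S_i(t)\le C\tau/\eta$. Hence $S_i(1)$ lies within distance $C\tau^2/\eta$ of $z_j$. By Lemma 2.2 this happens for at most $C(\tau/\eta)^C$ indices $i$. Selecting indices one at a time, and discarding those in conflict with each selection, proves (b). ∎

Now put $I(t)=t-1-\log t$. Elementary calculus gives

$$\frac{(t-1)^2}{2\max(t,1)}\le I(t)\le\frac{(t-1)^2}{2\min(t,1)},\qquad |\log t|\le I(t)+\sqrt{2I(t)},\qquad t\le2+2I(t).\tag{2.4}$$

Chernoff's inequality states that a binomial variable $N$ with mean $tk$ satisfies

$$\Pr\{N\ge k\}\le e^{-kI(t)}\quad(t<1),\qquad \Pr\{N\le k\}\le e^{-kI(t)}\quad(t>1).\tag{2.5}$$

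Bernstein's inequality, in its maximal form, states that if $|g|\le1$ and $n\int g^2dP\le\sigma^2$, then

$$\Pr\Big\{\max_{j\le n}\Big|\sum_{i\le j}\Big(g(x_i)-\int g\,dP\Big)\Big|>\sqrt{2\sigma^2\xi}+\xi\Big\}\le2e^{-\xi},\qquad\xi>0.\tag{2.6}$$

**3. A criterion for consistency.** Let $D$ be compact, and let $\Theta_n$ be a nonempty family of systems with points in $D$. Let $k=k(n)$ be an integer with $1\le k\le n$. Put

$$v=k/n,\qquad H=H_n=H(\Theta_n,v),\qquad d_n(u)=\sup_{\theta\in\Theta_n}\operatorname{diam}S_\theta(u).$$

The conditions to be studied are

$$k\to\infty,\qquad d_n(k/n)\to0,\qquad H/k\to0.\tag{3.1}$$

For one point and one norm they reduce to $k\to\infty$ and $k/n\to0$. The estimate of $f(z_\theta)$ is

$$\hat f_n(\theta)=v/V_\theta,\qquad V_\theta=\inf\{u:N(S_\theta(u))\ge k\}.\tag{3.2}$$

Like Loftsgaarden and Quesenberry, we work with the normalized coverage $T_\theta=P(S_\theta(V_\theta))/v$. We set $T_\theta=V_\theta$ if $V_\theta$ is $0$ or $\infty$. Otherwise

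$$\hat f_n(\theta)=\frac1{T_\theta}\cdot\frac{P(S_\theta(V_\theta))}{V_\theta}.\tag{3.3}$$

Two lemmas describe the extremes of $T_\theta$. They assume that

$$k\to\infty,\qquad d_n\big((k+H)/n\big)\to0,\qquad 1/a\le f\le a\text{ on an open set }G\supset D.\tag{3.4}$$

These conditions imply $(k+H)/n\to0$. By (2.3), for each fixed $\Lambda$ all the bodies $S_\theta(\Lambda(k+H)/n)$ eventually lie in $G$. So for large $n$ and $0<tk\le10(k+H)$, each system has a unique member $A_\theta(t)$ of probability $tv$, and

$$A_\theta(t)\subset S_\theta(atv)\subset G,\qquad T_\theta\le t\iff N(A_\theta(t))\ge k.\tag{3.5}$$

Define

$$\gamma(k)=1\quad(p\le2),\qquad\gamma(k)=(\log k)^2\quad(p=3),\qquad\gamma(k)=k^{(p-3)/(p+1)}\quad(p\ge4).$$

If all the neighborhoods are affine images of one body, as for quadratic norms, take $\alpha=1/2$ and $\gamma(k)=1$ in every dimension. In all cases $\gamma(k)=o(k)$.

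**LEMMA 3.1.** *Assume (3.4) and let $0<\epsilon<1$. There is a constant $C_\epsilon$ such that, for large $n$ and all $0\le\lambda\le k$,*

$$\Pr\Big\{\sup_{\theta\in\Theta_n}kI(T_\theta)>(1+2\epsilon)(H+\lambda)+C_\epsilon\gamma(k)\Big\}\le Ce^{-\lambda}.$$

*Proof.* Call the threshold $q$, let $t$ be either root of $kI(t)=q$, and put $m=tk$. By (2.4), $m\le10(k+H)$ for large $n$. In view of (3.5), it suffices to show that, with probability at least $1-Ce^{-\lambda}$,

$$N(A)-k\text{ has the sign of }t-1\text{ for every }A=A_\theta(t).\tag{3.6}$$

Apply Lemma 2.3(a) with $at$ in place of $t$, then apply (2.2), and intersect the ends of the brackets with $G$. Since $|\log t|\le1+2q/k$, the sets $A_\theta(t)$ are covered, for each $\delta\le1$, by at most $\exp\{y+h(\delta)\}$ brackets with $nP(B^+\setminus B^-)\le\delta m$. Here

$$y=H+Cq/k,\qquad h(\delta)=C\delta^{-\alpha},\qquad C\ge2.$$

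Discard the brackets containing no $A_\theta(t)$, and put $Y=y+\lambda$. As $k\to\infty$, for large $n$ we have

$$q\ge(1+\epsilon)Y+C_\epsilon\gamma(k)/2.\tag{3.7}$$

We distinguish two cases by means of a small number $s\le1/2$, to be fixed in the first.

*Case 1: $|t-1|<s$.* We chain through brackets, a standard method (see Dudley (1999)). Let $\nu=N-nP$, $\delta_l=2^{-l}\delta_0$ and $h_l=h(\delta_l)\ge l+1$. Let $L$ be the least $l\ge0$ with $\delta_lm\le Y+h_l$. For each $A$ choose a bracket $(B_l^-,B_l^+)$ containing it at each level $\delta_l$. Then

$$\nu(B_L^-)-\delta_Lm\le\nu(A)\le\nu(B_L^+)+\delta_Lm.$$

Apply (2.6) to the indicators of the ends at level $0$, with $\sigma^2=(1+\delta_0)m$ and $\xi=Y+h_0$. For $1\le l\le L$ apply it to the differences $1_{B_l^\pm}-1_{B_{l-1}^\pm}$, with $\sigma^2=3\delta_lm$ and $\xi=2Y+3h_l$. There are at most $2\exp(2y+2h_l)$ such differences, so the exceptional probabilities sum to at most $Ce^{-\lambda}$.

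The definition of $L$ gives $2Y+3h_l\le C\delta_lm$ for $1\le l\le L$, and also $\delta_Lm\le\{\delta_Lm(Y+h_L)\}^{1/2}$. Outside the exceptional events, therefore,

$$|\nu(A)|\le\sqrt{2(1+\delta_0)m(Y+h_0)}+Y+h_0+C\sum_{l=0}^L\sqrt{\delta_lm(Y+h_l)}.$$

If $L\ge1$, then $\delta_{L-1}m>h_{L-1}$, so $\delta_L\ge\frac12m^{-1/(1+\alpha)}$. Since $k/2\le m\le2k$, summing the geometric progression gives $\sum_{l\le L}\sqrt{\delta_lh_l}\le C(\delta_0)\sqrt{\gamma(k)}$. Hence

$$|\nu(A)|\le(1+C\sqrt{\delta_0})\sqrt{2mY}+Y+C(\delta_0)\sqrt{k\gamma(k)}.$$

By (2.4), $q\le ks^2$. Together with (3.7), this bounds the right side by

$$\sqrt{2kq}\,\Big\{(1+C\sqrt{\delta_0})\sqrt{\tfrac{1+s}{1+\epsilon}}+s+C(\delta_0)C_\epsilon^{-1/2}\Big\}.$$

Choose $\delta_0$ and $s$ small, and then $C_\epsilon$ large, so that the factor in braces is less than $\sqrt{1-s}$. Since (2.4) gives $|m-k|\ge\sqrt{2(1-s)kq}$, we obtain (3.6).

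*Case 2: $|t-1|\ge s$.* For $\delta\le s/2$ put $t'=(1+\delta)t$ if $t<1$, and $t'=(1-\delta)t$ if $t>1$. Then $t'$ is on the same side of $1$ as $t$, and $|I(t')-I(t)|\le\delta(t+2)$. The ratio $(t+2)/I(t)$ is bounded on $|t-1|\ge s$. We can therefore fix $\delta$, depending only on $s$ and $\epsilon$, so that $I(t')\ge I(t)/(1+\epsilon)$.

Apply (2.5) to the upper ends of the brackets if $t<1$, and to the lower ends if $t>1$. Then (3.6) fails with probability at most $\exp\{y+h(\delta)-q/(1+\epsilon)\}$. By (3.7) this is at most $e^{-\lambda}$ once $C_\epsilon\ge4h(\delta)$. ∎

The matching lower bound uses the second moment of a truncated likelihood ratio, a device from detection theory (see, for example, Butucea and Ingster (2013)). Lemma 2.3(b) is what makes it work for every family.

**LEMMA 3.2.** *Assume (3.4) and $H\to\infty$. Let $0<\epsilon<1$, and let $t_-<1<t_+$ solve $kI(t)=(1-\epsilon)H$. There are nonrandom finite subfamilies of $\Theta_n$ over which, with probability tending to one, $\min T_\theta\le t_-$ and $\max T_\theta>t_+$.*

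*Proof.* Let $t$ be either root, and put

$$q=(1-\epsilon)H,\quad m=tk,\quad r=m/n,\quad\tau=\max(t,1/t),\quad\eta=1/(\tau q^2).$$

By (2.4), $m\le2(k+H)=o(n)$ and $\log\tau\le1+2q/k=o(H)$. Lemma 2.3(b), applied with $at$ and $\eta/a^2$, gives sets $A_1,\dots,A_J$ among the $A_\theta(t)$ such that

$$P(A_i)=r,\qquad P(A_i\cap A_j)\le\eta r\quad(i\ne j),\qquad\log J\ge H-o(H).$$

Let $\omega=\min(k,q)^{1/4}$ and $w=\omega\sqrt k=o(k)$. Put $m'=k+w$ if $t<1$, and $m'=k-w$ if $t>1$. Let $F_i$ be the event $|N(A_i)-m'|<w$. On $F_i$ the count exceeds $k$ if $t<1$, and is below $k$ if $t>1$. By (3.5), it suffices to prove that $\Pr(\bigcup F_i)\to1$.

Let $g_i$ equal $m'/m$ on $A_i$ and $(n-m')/(n-m)$ elsewhere, and put $L_i=\prod_{l\le n}g_i(x_l)$. This is the likelihood ratio of a sample under which $N(A_i)$ is binomial with mean $m'$. Chebyshev's inequality gives

$$1-2/\omega^2\le E(L_i1_{F_i})\le1.\tag{3.8}$$

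Also, by (2.4),

$$(|m-k|+2w)^2\le4\max(m,k)q+8k\omega^2\le12\max(m,k)q.\tag{3.9}$$

Suppose that $F_i$ occurs, and write $N=N(A_i)$, so that $|N-k|<2w$. With $\varphi(x)=x\log(x/m)+m-x$, we have

$$\log L_i\le N\log\frac{m'}m+m-m'+\frac{(m-m')(m-N)}{n-m}\le\varphi(N)+o(q).$$

The first inequality uses $\log(1+x)\le x$. The second uses (3.9) and the fact that $N\log m'-m'$ is greatest at $m'=N$. Now $\varphi(k)=q$, $\varphi'(k)=-\log t$ and $\varphi''(x)=1/x$. Thus (2.4) gives

$$\varphi(N)\le q+2w|\log t|+4\omega^2\le q+2\omega\big(q/\sqrt k+\sqrt{2q}\big)+4\omega^2=q+o(q).$$

Consequently $E(L_i^21_{F_i})\le e^{q+o(q)}$.

Next, $g_i=1+b(1_{A_i}-r)/(1-r)$ with $b=m'/m-1$, and (3.9) gives $b^2m\le12\tau q$. For $i\ne j$ and large $n$,

$$E(L_iL_j)=\Big(1+b^2\,\frac{P(A_i\cap A_j)-r^2}{(1-r)^2}\Big)^n\le e^{4b^2\eta m}\le e^{48/q}.$$

Put $W=J^{-1}\sum L_i1_{F_i}$. Then $EW\to1$ by (3.8), and $EW^2\le e^{48/q}+e^{q+o(q)}/J\to1$. Therefore $\Pr\{W>0\}\ge(EW)^2/EW^2\to1$. ∎

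Call $f$ *regular* if it is positive and continuous at each point of $D$. By compactness, a regular $f$ satisfies the last condition in (3.4) for some $a$ and $G$. Moreover $f(x)/f(z)\to1$ as $|x-z|\to0$, uniformly for $z\in D$.

**THEOREM 3.1.** *The relation*

$$\sup_{\theta\in\Theta_n}|\hat f_n(\theta)-f(z_\theta)|\xrightarrow{\ \Pr\ }0\tag{3.10}$$

*holds for every regular density if and only if (3.1) holds. If $d_n(k/n)\to0$ but another condition in (3.1) fails, then (3.10) fails for every regular density.*

*Proof.* Assume (3.1). Then (3.4) holds by (2.3). Lemma 3.1 with $\lambda=\sqrt k$ gives $\sup|T_\theta-1|\to0$ in probability. When $T_\theta\le2$ we have $V_\theta\le2av$, and the last factor in (3.3) is an average of $f$ over points within $d_n(2av)$ of $z_\theta$. As $d_n(2av)\to0$, (3.10) follows.

For the converse, suppose first that $\operatorname{diam}S_{\theta_n}(v)\ge\delta>0$ along a subsequence. We may assume that $z_{\theta_n}\to z$. Take $f(x)=\exp(-\pi|x-z|^2)$. For $u\ge v$, Lemma 2.1 shows that at most half of $S_{\theta_n}(u)$ lies within $\delta/(4p)$ of $z$. Hence $P(S_{\theta_n}(u))\le\rho^2u$ for a constant $\rho<1$. Markov's inequality at $u=v/\rho$ gives $\Pr\{\hat f_n(\theta_n)\ge\rho\}\le\rho$. Since $f(z_{\theta_n})\to1$, (3.10) fails.

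Now let $d_n(v)\to0$, and let $f$ be any regular density. Suppose that $k$ is constant along a subsequence. For any $\theta=\theta_n$ the count $N(S_\theta(2v/f(z_\theta)))$ then vanishes with probability tending to $e^{-2k}$. When it vanishes, $\hat f_n(\theta)\le f(z_\theta)/2$, so (3.10) fails.

Finally, suppose that $k\to\infty$ and $H\ge2\beta k$ along a subsequence, with $\beta>0$. Keep only $\lceil e^{\beta k}\rceil$ systems whose bodies of volume $v$ are separated. This subfamily satisfies (3.4). Let $t<1$ solve $I(t)=\beta/2$. By Lemma 3.2, with probability tending to one some retained system has $T_\theta\le t$. For that system

$$\hat f_n(\theta)\ge v/|A_\theta(t)|=(1+o(1))f(z_\theta)/t,$$

and again (3.10) fails. ∎

Thus under (3.1) every data-dependent choice of $\theta$ gives a consistent estimate. The converse used only finite subfamilies, so when (3.1) fails there is a measurable choice which is inconsistent.

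The lemmas also give the size of the error. Let $R_n^+$ and $R_n^-$ be the supremum and infimum of $\hat f_n(\theta)/f(z_\theta)$ over $\Theta_n$. Measure the bias by

$$b_n=\sup\Big\{\Big|\frac{P(S_\theta(u))}{uf(z_\theta)}-1\Big|:\ \theta\in\Theta_n,\ u\le2av\Big\}.$$

**THEOREM 3.2.** *Let $f$ be regular, $k\to\infty$ and $d_n(k/n)\to0$.*

(a) *If $H/k\to\beta\in(0,\infty)$, then $R_n^+\to1/t_-$ and $R_n^-\to1/t_+$ in probability, where $t_-<1<t_+$ solve $I(t)=\beta$.*

(b) *If $H/k\to0$, then $R_n^\pm-1=O_{\Pr}\big(\sqrt{(H+\gamma(k))/k}+b_n\big)$.*

(c) *If $H/k\to0$, $H/\gamma(k)\to\infty$ and $b_n=o(\sqrt{H/k})$, then $\sqrt{k/(2H)}\,(R_n^\pm-1)\to\pm1$ in probability.*

*Proof.* In each case (3.4) holds. For (b), Lemma 3.1 with fixed $\lambda$ gives $\sup kI(T_\theta)=O_{\Pr}(H+\gamma(k))$. Now use (2.4) and (3.3).

In (a) and (c) we have $H\to\infty$ and $\gamma(k)=o(H)$. Apply Lemma 3.1 with $\lambda=\sqrt H$, together with Lemma 3.2. They show that $\inf T_\theta<1<\sup T_\theta$ with probability tending to one, and that

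$$kI(\inf T_\theta)/H\xrightarrow{\ \Pr\ }1,\qquad kI(\sup T_\theta)/H\xrightarrow{\ \Pr\ }1.$$

Invert $I$ on each side of $1$, using $I(t)\sim(t-1)^2/2$ in case (c), and apply (3.3). ∎

For almost sure convergence, the samples are the initial segments of one infinite sequence.

**THEOREM 3.3.** *Let $f$ be regular and $d_n(k/n)\to0$. Suppose that $\Theta_n\subset\Theta_{n+1}$, that $k(n)$ is nondecreasing, and that $k(2n)/k(n)$ is bounded. Then the supremum in (3.10) tends to zero almost surely if and only if*

$$k/(H+\log\log n)\to\infty.$$

*Proof.* Put $n_j=2^j$, $k_j=k(n_j)$ and $v_j=k_j/n_j$. Assume the condition, and fix $\delta>0$. For large $j$, Lemma 2.3(a) and (2.2) cover the bodies $S_\theta(u)$, $\theta\in\Theta_{n_j}$, $u\le4av_j$, by $C(\delta)\exp(H_{n_j})$ brackets. After intersection with $G$, their gaps have probability at most $\delta v_j$ and their ends have probability at most $Cv_j$.

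By (2.6), all these bodies satisfy $|N-nP|\le2\delta k_j$ for all $n\le n_j$, except on an event of probability at most $C(\delta)\exp\{H_{n_j}-c(\delta)k_j\}$. These bounds are summable. For $n_{j-1}<n\le n_j$ we have $\Theta_n\subset\Theta_{n_j}$, $v\le2v_j$ and $k_j=O(k(n))$. Hence, almost surely,

$$\sup_{\theta\in\Theta_n,\ u\le2av}|N(S_\theta(u))-nP(S_\theta(u))|=o(k).$$

The convergence now follows from (3.5) and (3.3).

Conversely, assume almost sure convergence. The proof of Theorem 3.1 gives $k\to\infty$ and $H/k\to0$. Suppose that $k/\log\log n$ does not tend to infinity. Then, for some $B$, we have $k_j\le B\log j$ infinitely often, and monotonicity gives $\sum_j\exp(-k_j/(2B))=\infty$.

Fix $\theta\in\Theta_1$ and a small $\epsilon>0$, and consider the set $A_\theta(1-\epsilon)$ at $n=n_j$. Each half of the sample puts into it a binomial number of points with mean $(1-\epsilon)k_j/2$. Let $F_j$ be the event that the first half contributes at least $(1-2\epsilon)k_j/2$. Let $F_j'$ be the event that the second half contributes at least $(1+2\epsilon)k_j/2$.

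Chebyshev's inequality gives $\Pr(F_j)\to1$, and Stirling's formula gives $\Pr(F_j')\ge\exp(-C\epsilon^2k_j)$ for large $j$. For small $\epsilon$, therefore, $\sum\Pr(F_j')=\infty$. The series $\sum1_{F_j}\Pr(F_j')$ then diverges almost surely, because the ratio of its partial sums to those of $\sum\Pr(F_j')$ tends to one in mean. Since $F_j'$ is independent of the first $n_{j-1}$ observations, Lévy's conditional Borel–Cantelli lemma shows that $F_j\cap F_j'$ occurs infinitely often almost surely. On that event $T_\theta\le1-\epsilon$, which contradicts the assumed convergence. ∎

**4. Some special families of norms.** A *shape* is a convex body $K$ of volume $1$ containing the origin. The pair $(z,K)$ denotes the system $S(u)=z+u^{1/p}K$. Norms correspond, up to scale, to shapes with $K=-K$.

Let $p\ge2$. We restrict the elongation of the neighborhoods by requiring

$$\operatorname{diam}K\le\Delta=\Delta_n,\qquad\Delta^pk/n\to0.\tag{4.1}$$

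This ensures the second condition in (3.1). If $D=\{z\}$ and $\Delta$ is bounded, then $H$ is bounded by Lemma 2.2. The original conditions $k\to\infty$, $k/n\to0$ then permit an arbitrary choice of shape. Unbounded elongation has a price.

**THEOREM 4.1.** *Assume (4.1) and $\Delta\to\infty$.*

(a) *For one point and all norms in (4.1) invariant under changes of sign of the coordinates, $H=(p-1)\log\log\Delta+O(1)$.*

(b) *For one point and all norms in (4.1), $H=p(p-1)\log\Delta+O(1)$.*

(c) *For all points of a compact $D$ with nonempty interior and all norms in (4.1), $H=\log(n/k)+p(p-1)\log\Delta+O(1)$.*

*Each formula remains true if only quadratic norms are allowed.*

*Proof.* Consider quadratic norms first. Describe an ellipsoid of volume $v$ by its center $z$, an orthogonal matrix $O$, and semiaxes proportional to $e^{s_1},\dots,e^{s_p}$, where $\sum s_i=0$. In case (a), use Lebesgue measure $ds$ on the ellipsoids with axes parallel to the coordinates. In case (b), use

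$$\prod_{i<j}\sinh(s_i-s_j)\,ds\,dO,\qquad s_1\ge\dots\ge s_p,$$

which is invariant under linear maps of determinant one (Helgason (1984), Chapter I, Section 5). In case (c), multiply this by $dz/v$.

Each measure is invariant under a transitive group of volume-preserving maps. The ellipsoids meeting a given one in volume greater than $v/2$ form an open set, relatively compact by Lemma 2.1. Its measure is therefore a finite positive constant, independent of the ellipsoid and of $v$. The same is true with $3v/4$ in place of $v/2$.

Take a largest separated subfamily. The sets of the first kind around its members cover the family. Those of the second kind are disjoint, and lie in the family obtained by replacing $\Delta$ by $C\Delta$ and, in (c), $D$ by a fixed ball. So $e^H$ lies between constant multiples of the measures of these two families.

The diameter restriction reads $\max s_i\le\ell$, where $\ell=\log\Delta+O(1)$. In (a) this defines a simplex of measure $c\ell^{p-1}$. In (b),

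$$\prod_{i<j}\sinh(s_i-s_j)\le\exp\Big\{\sum_{i<p}2(p-i)s_i\Big\},$$

and the integral is at most $Ce^{p(p-1)\ell}$. The region $\ell-2i\le s_i\le\ell-2i+1$, $i<p$, gives a lower bound of the same order. In (c) there is a further factor of order $1/v$.

For general norms only the upper bounds remain. Dilate the John ellipsoid of each ball to volume $v$. The resulting ellipsoid has the center and the symmetries of the ball, its diameter is at most $p$ times that of the ball, and its $p$-fold dilate contains the ball. It overlaps by more than half some member of a largest separated set of such ellipsoids. Map that member affinely to a Euclidean ball of volume $1$. By Lemma 2.1, all norm balls assigned to it are carried into a ball of radius $C$. By Lemma 2.2, at most $C$ of them are separated. The bounds for quadratic norms, with $p\Delta$ in place of $\Delta$, finish the proof. ∎

Let $k/n\to0$, and require (3.10) for every sequence $\Delta$ allowed by (4.1). Eventually $\Delta^p\le n/k$, and the choice $\Delta^p=(n/k)^{1/2}$ is allowed. Theorem 3.1 therefore shows that the exact condition is $k/\log\log n\to\infty$ in case (a), and $k/\log n\to\infty$ in cases (b) and (c). In particular, on $D$, the condition which Devroye and Wagner imposed for one norm suffices for all these norms together.

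As an illustration of Theorem 3.2(a), take case (b) with $p=2$, $\Delta=n^{1/4}$ and $k\sim\log n$, so that $\beta=1/2$. Every nonrandom choice of norms gives a consistent estimate. Yet the smallest and largest estimates from one sample tend in probability to about $0.42f(z)$ and $3.31f(z)$.

For $p\ge4$ the term $\gamma(k)$ in Theorem 3.2(b) cannot be reduced in order, as the cap construction of Schmidt (1975) shows. Let $f$ be constant near $z$. Allow all norms with $\operatorname{diam}K\le\Delta$, where $\Delta$ is fixed and exceeds the diameter of the Euclidean shape. The Euclidean ball reaching the $k$th neighbor contains at least $ck^{(p-1)/(p+1)}$ disjoint pairs of opposite caps, each pair of relative volume $1/k$.

Given a sufficiently small radius, the $k-1$ nearer observations are independent and uniform in this ball. The events that the pairs miss these observations have probabilities bounded below and are negatively correlated. By Chebyshev's inequality, a fixed fraction of the pairs is empty with probability tending to one. Cutting them off gives the ball of an allowed norm, and multiplies the estimate by at least $1+ck^{-2/(p+1)}$. The Euclidean estimate has relative error $O_{\Pr}(k^{-1/2})$, which is of smaller order. Hence $R_n^+-1$ has exact order $k^{-2/(p+1)}=\sqrt{\gamma(k)/k}$ in probability. For $p=3$ we do not claim that the logarithmic factor is best.

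**5. A modification for arbitrary densities.** We now drop regularity. Let $\mathcal K_n$ be a nonempty family of shapes, and let $e^{H_n}$ be the largest size of a separated subset. This is the quantity (2.1) for $\{z\}\times\mathcal K_n$, whatever $z$ may be. Put

$$Z_n(z)=\sup_{K\in\mathcal K_n}|\hat f_n(z,K)-f(z)|.$$

Consistency at an independent random point drawn from $f$ means that

$$\int\Pr\{Z_n(z)>\epsilon\}f(z)\,dz\to0\quad\text{for every }\epsilon>0,\tag{5.1}$$

with an upper integral if necessary.

**THEOREM 5.1.** *Let $k\to\infty$ and $(k/n)^{1/p}\sup_{K\in\mathcal K_n}\operatorname{diam}K\to0$.*

(a) *If $H_n$ is bounded, then (5.1) holds for every density. If the diameters of the shapes are uniformly bounded, then also $Z_n(z)\to0$ in probability at every Lebesgue point of $f$.*

(b) *If $\limsup H_n=\infty$, there are a density and a subsequence along which $\sup_{K\in\mathcal K_n}\hat f_n(z,K)\to\infty$ in probability for almost every $z$. In particular, (5.1) fails.*

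*Proof.* (a) Fix $\epsilon>0$. Constants may now depend on $\epsilon$ and on the bound for $H_n$. By Lemma 2.3(a), the bodies $u^{1/p}K$, $u\le v/\epsilon$, lie in a bounded number of ellipsoids of volume at most $Cv$. Let $W_n$ be the union of these ellipsoids, intersected with the ball of radius $d_n(v/\epsilon)$ about the origin. Put

$$e_n(z)=v^{-1}\int_{W_n}|f(z+y)-f(z)|\,dy.$$

Since $|W_n|\le Cv$ and translation is continuous in $L^1$, we have $\int e_n(z)\,dz\to0$. If the shapes have bounded diameters, then $W_n\subset Cv^{1/p}\mathbb B$, and $e_n(z)\to0$ at every Lebesgue point.

By (2.2), the bodies are covered by $C(\delta)$ brackets with ends in $W_n$ and gaps of volume at most $\delta v$. Bounding the bias and variance of the count at each end gives

$$E\sup_{K,\ u\le v/\epsilon}\Big|\frac{N(z+u^{1/p}K)}k-\frac{uf(z)}v\Big|\le\delta f(z)+C(\delta)\Big\{e_n(z)+\sqrt{\frac{Cf(z)+e_n(z)}k}\Big\}.$$

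The supremum thus tends to zero in probability along any sequence on which $e_n(z)\to0$. Take $u=v/(f(z)+\epsilon)$, and also $u=v/(f(z)-\epsilon)$ if $f(z)\ge2\epsilon$. By (3.2), $\Pr\{Z_n(z)>2\epsilon\}\to0$ along that sequence. This proves the assertion about Lebesgue points. In general, every subsequence has a further subsequence on which $e_n\to0$ almost everywhere, and dominated convergence gives (5.1).

(b) We use random translates, as in Stein (1961). Let $\Omega_j=[-j,j]^p$, and choose $c_j$ so that $|\Omega_j|\exp(-c_j/|\Omega_{j+1}|)<2^{-j}$. Choose an integer $m$ with $4jc_j/m\le2^{-j-2}$.

By Lemma 2.3(b), there is $n=n_j>n_{j-1}$ such that $2v\le2^{-j-2}$, $d_n(v)\le1$, and $\mathcal K_n$ contains shapes $K_1,\dots,K_m$ intersecting pairwise in volume at most $1/m$. Let $W$ be the union of the interiors of the bodies $(v/j)^{1/p}K_i$. Then $W\subset\mathbb B$, and Bonferroni's inequality gives $|W|\ge mv/(2j)$.

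Place $L=\lceil c_j/|W|\rceil$ points $y_l$ independently and uniformly in $\Omega_{j+1}$. The set of $z\in\Omega_j$ for which $z+W$ contains none of them has expected volume less than $2^{-j}$. Fix points for which this volume is less than $2^{-j}$. For sufficiently small $\rho$, and all $z\in\Omega_j$ outside a set of volume less than $2^{-j}$, one of the bodies $z+(v/j)^{1/p}K_i$ then contains one of the balls $y_l+\rho\mathbb B$.

Let $g_j$ spread mass $2v$ uniformly over each of these balls. Its total mass is

$$2vL\le2v+4jc_j/m\le2^{-j-1}.$$

Hence there is a density $f\ge\sum_jg_j$. By the Borel–Cantelli lemma, for almost every $z$ and all large $j$, some allowed neighborhood of $z$ at $n=n_j$ has volume $v/j$ and probability at least $2v$. By (2.5), it holds at least $k$ observations with probability tending to one. The corresponding estimate is then at least $j$. ∎

If the families $\mathcal K_n$ increase and $H_n$ is bounded, their union has a finite maximal separated subset, and Lemma 2.1 bounds all the diameters. For increasing families satisfying the assumptions of Theorem 5.1, therefore, $Z_n(z)\to0$ in probability at almost every point, for every density, if and only if the shapes have uniformly bounded diameters.
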